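# THE BEST BOUNDS OBTAINABLE FROM THE DYNAMIC PROGRAMMING ITERATES FOR MARKOVIAN DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves among the $N$ states of a finite set $S$. In state $x$ one of finitely many actions $a$ is chosen; it pays $g(x,a)$ and sends the system to $y$ with probability $p(y;x,a)$. Payments are discounted by a factor $0<\alpha<1$, and $u^*(x)$ is the largest expected return from $x$. The dynamic programming method starts from a function $v_1$ and computes $v_{n+1}=Tv_n$, where

$$(Tf)(x)=\max_a\Big[g(x,a)+\alpha\sum_y f(y)p(y;x,a)\Big].$$

MacQueen [10] showed that, with $t=(1-\alpha)^{-1}$, the functions

$$u_n'=v_n+t\min(v_{n+1}-v_n),\qquad u_n''=v_n+t\max(v_{n+1}-v_n)$$

enclose $u^*$.¹ These bounds use two iterates and discard the rest. What are the best bounds that follow from all of $v_1,\dots,v_{n+1}$, and do they converge any faster?

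This paper determines the best bounds that use only $\alpha$ and these iterates. The best upper bound solves a linear program. The best lower bound is the value of a stochastic game, and computing it is at least as hard as solving simple stochastic games. In every problem where MacQueen's bounds do not meet, the error of the best lower bound is of smaller order than that of his. The upper bound has no such property.

More can be said when one policy, with transition matrix $P$, is maximizing from some stage on, as happens if the optimal policy is unique. MacQueen's bounds then converge at a rate equal to the largest modulus of an eigenvalue of $\alpha P$ that appears in the iterates, constant functions being disregarded (see Morton and Wecker [11]). We show that the negative and complex eigenvalues can be removed. Both best bounds converge at least as fast as the powers of the largest *positive* eigenvalue that appears, and they equal $u^*$ after finitely many stages if there is none. When a simple positive eigenvalue strictly dominates the others, the lower bound removes that one too. If the policy is maximizing from the first stage and one row of $P$ is strictly positive, we find the exact rates of both bounds, whatever the eigenvalues. For replacement problems of the kind on which MacQueen tested his method, the best bounds meet within $N$ stages after the policy settles.

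Porteus [13] sharpened MacQueen's bounds in the general setting of monotone contractions. Under the hypotheses that give the exact rates, we show that no bound valid in that setting improves on MacQueen's by more than a constant factor. The gain here comes from the convexity of $T$. Polynomial extrapolation [2] finds the limit of a linear iteration in finitely many steps, but it does not by itself identify $u^*$, since an action rejected so far may win later. Our results say how far the iterates rule this out. More can be learned by inspecting the rejected actions, or by applying $T$ to other functions as in [4], [5] and [9]. Such methods are outside our question.

The best bounds are described in Theorem 2 of Section 3, and their convergence in Theorem 3 of Section 4, which is the main result. The faster rates are already attained by the elementary bounds of Theorem 1 in Section 2. The reduction from games is in Section 5.

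For earlier extrapolations and bounds, see Schellhaas [15], Porteus and Totten [14], and Waldmann [17]. The two-term weights in Theorem 3(i) are in the spirit of Aitken [1]. Theorem 2 rests on the familiar interpolation of convex functions (see [16]), and its lower operator is of the kind used in robust dynamic programming [8].

¹ MacQueen subtracts a known constant from each iterate. This changes neither the bounds nor the information available.

**2. Notation and preliminaries.** For a function $f$ on $S$, let $\|f\|=\max|f|$ and $\operatorname{sp}f=\max f-\min f$. Probability vectors are written as rows. A stationary policy $r$ has rewards $g_r$, transition matrix $P_r$ and return $u_r$. Let $r_k$ be a maximizing policy for $v_k$, so that

$$g_r+\alpha P_rv_k\le v_{k+1}\quad\text{for every } r,\text{ with equality for } r=r_k. \tag{1}$$

Call a map $M$ *regular* if it is monotone and $M(f+c)=Mf+\alpha c$ for constants $c$. Such a map satisfies

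$$\alpha\min(f-h)\le Mf-Mh\le\alpha\max(f-h), \tag{2}$$

and so has a unique fixed point $u$. Iterating $M$ shows that $Mf\le f$ implies $u\le Mf$, and that $Mf\ge f$ implies $u\ge Mf$. In particular, the larger of two comparable regular maps has the larger fixed point. Put $e_k=v_k-u^*$. By (2), $\operatorname{sp}e_{k+1}\le\alpha\operatorname{sp}e_k$.

Given real weights $\lambda_1,\dots,\lambda_n$ with sum one, write

$$f=\sum\lambda_kv_k,\quad f^+=\sum\lambda_kv_{k+1},\quad e=f-u^*,\quad e^+=f^+-u^*.$$

**Theorem 1.** *If no weight is negative, then $u^*\le f+t\max(f^+-f)$. If only one weight $\lambda_i$ is positive, then $u^*\ge u_{r_i}\ge f+t\min(f^+-f)$.*

*Proof.* For any $r$,

$$u_r-f=\sum_{j\ge0}(\alpha P_r)^j(g_r+\alpha P_rf-f).$$

In the first case (1) gives $g_r+\alpha P_rf\le f^+$ for every $r$. In the second it gives the reverse inequality for $r=r_i$. The assertions follow.

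**Corollary 1.** *If $\alpha\min e\le e^+\le\alpha\max e$, the bound given by Theorem 1 is within $t\operatorname{sp}e$ of $u^*$.*

*Proof.* We have $e+t\max(e^+-e)\le(1+t\alpha)\max e-t\min e=t\operatorname{sp}e$. The lower bound is treated symmetrically.

MacQueen's bounds are the case $\lambda_n=1$. The functions $u_n''-u^*$ and $u^*-u_n'$ are nonnegative and have span $\operatorname{sp}e_n$, so their norms lie between $\operatorname{sp}e_n$ and $t\operatorname{sp}e_n$.

Good weights will come from the following lemma. Results of this kind are due to Poincaré [12] and Handelman [6]; a proof is included for completeness.

**Lemma.** *Let $\sigma>0$, and let $R$ be a real polynomial whose roots lie in $|z|<\sigma$ and not in $[0,\infty)$. Then $(z-\sigma)R(z)$ divides a polynomial*

$$q(z)=z^L-\nu_1z^{L-1}-\dots-\nu_L,\qquad \nu_j\ge0. \tag{3}$$

*For any $q$ of the form (3) with $q(\sigma)=0$, the quotient $q(z)/(z-\sigma)$ has nonnegative coefficients.*

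*Proof.* By scaling we may take $\sigma=1$. If $R$ is constant, use $q=z-1$. Otherwise work in the finite-dimensional algebra $\mathbb R[z]/(R)$, in which $z$ is invertible.

Suppose $1$ is not a convex combination of $z^{-1},z^{-2},\dots$. Then some nonzero linear functional $\ell$ has $s_j=\ell(z^{-j})\le s_0$ for all $j\ge0$. The series $\sum s_j\zeta^j$ is a nonzero proper rational function with poles among the roots of $R$. Hence $\sum(s_0-s_j)\zeta^j$ has nonnegative coefficients and radius of convergence less than one. By Pringsheim's theorem, such a series is singular at the positive point of its circle of convergence. This gives a positive root of $R$, a contradiction.

Thus $1\equiv\sum_{j=1}^L\nu_jz^{-j}$ with $\nu_j\ge0$ and $\sum\nu_j=1$, and multiplication by $z^L$ gives $q$. Finally, $q(z)/(z-1)=\sum_j(\nu_j+\dots+\nu_L)z^{L-j}$.

**3. The best bounds.** Call a problem *consistent* at stage $n$ if it has the same $S$ and $\alpha$, any finite action sets, and an operator that sends $v_k$ to $v_{k+1}$ for $1\le k\le n$. Let $w_n'(x)$ and $w_n''(x)$ be the infimum and supremum of the optimal return at $x$ over all consistent problems. These are by definition the best bounds obtainable from the iterates. In particular they are at least as good as every bound in Theorem 1.

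For a probability vector $p$, put

$$G(x,p)=\min_{k\le n}\,[v_{k+1}(x)-\alpha pv_k],$$

and let $K_k(x)$ be the polytope of those $p$ for which the minimum is attained at $k$. By (1), it contains row $x$ of $P_{r_k}$. Define two regular maps by

$$(T''f)(x)=\max_p\,[G(x,p)+\alpha pf],$$

$$(T'f)(x)=\max_{k\le n}\ \min_{p\in K_k(x)}[G(x,p)+\alpha pf].$$

**Theorem 2.** *(i) The bounds $w_n'$ and $w_n''$ are the fixed points of $T'$ and $T''$, and each is the optimal return of a consistent problem. (ii) $u_n'\le w_n'\le w_{n+1}'\le u^*\le w_{n+1}''\le w_n''\le u_n''$. (iii) If $k(x)$ attains the maximum in $(T'w_n')(x)$, the stationary policy $r(x)=r_{k(x)}(x)$ has $u_r\ge w_n'$. (iv) $w_n''$ is the function $f$ that minimizes $\sum_xf(x)$, over $f$ and probability vectors $\lambda^x$ on $\{1,\dots,n\}$, subject to*

$$f(x)-\alpha f(y)\ge\sum_k\lambda_k^x\,[v_{k+1}(x)-\alpha v_k(y)]\qquad(x,y\in S).$$

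*Proof.* (i) A problem is consistent exactly when two conditions hold at each state $x$. First, every action with row $p$ has reward at most $G(x,p)$. Second, for each $k$ some action has a row $p\in K_k(x)$ and reward $G(x,p)$. So every consistent operator lies between $T'$ and $T''$, and its fixed point lies between their fixed points $w'$ and $w''$.

To attain $w'$, give each state $n$ actions, the $k$th having a row $p\in K_k(x)$ that minimizes $G(x,p)+\alpha pw'$, and reward $G(x,p)$. This problem is consistent and its operator fixes $w'$. To attain $w''$, adjoin to the given problem one action at each state, with a row maximizing $G(x,p)+\alpha pw''$, and reward $G(x,p)$.

(ii) The class of consistent problems shrinks as $n$ grows, and MacQueen's bounds hold for each member.

(iii) The action $r(x)$ has a row $p\in K_{k(x)}(x)$ and reward $G(x,p)$. Hence $g_r+\alpha P_rw_n'\ge T'w_n'=w_n'$.

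(iv) By the minimax theorem,

$$(T''f)(x)=\min_\lambda\max_y\Big(\alpha f(y)+\sum_k\lambda_k[v_{k+1}(x)-\alpha v_k(y)]\Big).$$

The constraints can therefore be met exactly when $T''f\le f$, and $w_n''$ is the least such $f$. This completes the proof.

The problem that attains $w_n''$ contains the given one. Thus $w_n''$ remains the best upper bound even if the rewards and transition probabilities of $r_1,\dots,r_n$ are known.

**4. Rates of convergence.** If $\operatorname{sp}e_n=0$ for some $n$, MacQueen's bounds already meet, and we set this case aside. The *rate* of a sequence $f_n$ is $\limsup\|f_n-u^*\|^{1/n}$.

Say that the iteration *settles at stage $k_0$* if one policy $r$ is maximizing for every $v_k$ with $k\ge k_0$. Then $u_r=u^*$, and with $P=P_r$,

$$e_{k+1}=\alpha Pe_k\qquad(k\ge k_0).$$

Let $\psi$ be the monic polynomial of least degree for which $\psi(\alpha P)e_{k_0}$ is a constant function. Its nonzero roots, with their multiplicities, will be called the *modes*. They are eigenvalues of $\alpha P$. For large $k$ and modulo constants, $e_k$ is a sum of terms $k^j\mu^k$ with vector coefficients, where $\mu$ is a mode and $j$ is less than its multiplicity. Every mode occurs in this sum.

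Let $\rho$ be the largest modulus of a mode, and let $\theta''$ be the largest positive mode, or $0$ if there is none. Let $d$ be the least positive integer, if there is one, such that $\mu^d>0$ for all modes of modulus $\rho$. The modes are *of Perron type* if $\theta''=\rho$, the integer $d$ exists, and all modes of modulus $\rho$ are simple. In that case put

$$\theta'=\max\{|\mu|:\ \mu\text{ a mode},\ |\mu|<\rho,\ \mu^d>0\},$$

with $\theta'=0$ if the set is empty. In all other cases put $\theta'=\theta''$. For instance, if a simple positive mode strictly dominates the others, then $\theta'$ is the next positive mode.

**Theorem 3.** *(i) In every problem, $\|u^*-w_n'\|=o(\operatorname{sp}e_n)$.*

*(ii) Suppose the iteration settles. Then $u_n'$ and $u_n''$ have rate $\rho$, while $w_n'$ has rate at most $\theta'$ and $w_n''$ has rate at most $\theta''$. If $\theta'=0$, then $w_n'=u^*$ for all large $n$. If $\theta''=0$, the same is true of $w_n''$.*

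*(iii) Suppose the iteration settles at stage $1$ and some row of $P$ is strictly positive. Then the rates of $w_n'$ and $w_n''$ are exactly $\theta'$ and $\theta''$.*

*(iv) Under the hypotheses of (iii) there is $c>0$ with the following property. For every $n$, two regular maps send $v_k$ to $v_{k+1}$ for all $k\le n$, and have fixed points that lie, at some state, at least $c\operatorname{sp}e_n$ above and below $u^*$ respectively.*

*Proof.* (i) *The lower bound is always faster.* Since $e_k\to0$, only optimal actions are maximizing from some stage $k_1$ on. From then on $e_{k+1}=Fe_k$, where

$$(Fh)(x)=\alpha\max_{a\text{ optimal at }x}\ \sum_yh(y)p(y;x,a).$$

The map $F$ is regular and positively homogeneous.

Fix $\epsilon>0$. Modulo constants, the functions of span one form a compact set. Cover it by finitely many sets of diameter at most $\epsilon$ in the span. For all but finitely many $n$ there is an $m$ with $k_1\le m<n$ such that $e_m/\operatorname{sp}e_m$ and $e_n/\operatorname{sp}e_n$ lie in the same set. Put $\gamma=\operatorname{sp}e_n/\operatorname{sp}e_m\le\alpha$, and use the weights $\lambda_n=1/(1-\gamma)$ and $\lambda_m=-\gamma/(1-\gamma)$. Then

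$$e=\frac{e_n-\gamma e_m}{1-\gamma},\qquad e^+=\frac{Fe_n-F(\gamma e_m)}{1-\gamma},\qquad \operatorname{sp}e\le t\epsilon\operatorname{sp}e_n.$$

By (2), Corollary 1 applies. It gives $\|u^*-w_n'\|\le t^2\epsilon\operatorname{sp}e_n$.

(ii) *Removal of modes.* The statement about $u_n'$ and $u_n''$ follows from $(\operatorname{sp}e_n)^{1/n}\to\rho$.

Let $h$ be a polynomial of degree $L$ with $h(1)>0$, and use the coefficients of $h/h(1)$, in increasing order of degree, as weights on $v_{n-L},\dots,v_n$. For $n\ge k_0+L$,

$$e=h(\alpha P)e_{n-L}/h(1),\qquad e^+=\alpha Pe,$$

so Corollary 1 applies whenever the weights have the signs required by Theorem 1. Any mode that is a root of $h$, with at least the same multiplicity, is absent from $e$. So the resulting bound has rate at most the largest modulus of a remaining mode. If no mode remains, the bound is exact for large $n$.

Apply the Lemma with $\rho<\sigma<1$ and $R=\prod(z-\mu)$, the product being over the modes that are not positive, with multiplicity. The choice $h=q/(z-\sigma)$ gives nonnegative weights. The choice $h=q$ gives just one positive weight, and $q(1)>0$ because $\sum\nu_j\sigma^{-j}=1$ and $\sigma<1$. In both cases only positive modes remain, so both rates are at most $\theta''$.

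If the modes are of Perron type, apply the Lemma instead with $\sigma=\rho^d$ and $R(z)=\prod(z-\mu^d)$, the product being over the modes for which $\mu^d$ is not positive. All of these have $|\mu|<\rho$. The polynomial $h(z)=q(z^d)$ has one positive coefficient and $h(1)>0$, and it is divisible by $(z^d-\rho^d)R(z^d)$. The only modes that can remain have $|\mu|<\rho$ and $\mu^d>0$. So the lower bound has rate at most $\theta'$.

(iii) *No more can be removed.* Let $p$ be a strictly positive row of $P$, belonging to the state $x$. The problem having only the actions of $r$ is consistent and has return $u^*$. We alter it at $x$.

Let $\mathcal S$ be the space of real sequences $s=(s_k)_{k\ge1}$ that are linear combinations of the sequences $k^j\mu^k$ described above. The *size* of $s$ is the largest modulus of its coefficients. The functions $e_1,\dots,e_{\deg\psi}$ are linearly independent modulo constants. Hence there is a row vector $\ell_s$ with sum zero, depending linearly on $s$, such that $\ell_se_k=s_k$ for $k\le\deg\psi$. Both sides satisfy the recurrence with characteristic polynomial $\psi$, so

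$$\ell_se_k=s_k\quad\text{for all }k\ge1.$$

There is $c_0>0$ such that $p+\ell_s$ is a probability vector whenever $s$ has size at most $c_0$. For such an $s$ and a real number $b$, let $a(s,b)$ be the action at $x$ with row $p+\ell_s$ whose reward makes its value against a function $f$ equal to

$$u^*(x)+\alpha(p+\ell_s)(f-u^*)-\alpha b.$$

Its value is $v_{k+1}(x)+\alpha(s_k-b)$ against $v_k$, and $u^*(x)-\alpha b$ against $u^*$.

For the upper bound, suppose $\theta''>0$. Adjoin $a(s,b)$ with $s_k=-c_0(\theta'')^k$ and $b=s_n$. Since $s_k\le b$ for $k\le n$, the problem remains consistent. Its operator $M$ has $Mu^*\ge u^*$, and therefore

$$w_n''(x)\ge(Mu^*)(x)=u^*(x)+\alpha c_0(\theta'')^n. \tag{4}$$

For the lower bound, suppose $\theta'>0$. Say that $s$ *peaks at $i$* if $s_i=\max_{k\le n}s_k$. Suppose that for each $i\le n$ there is $s^{(i)}\in\mathcal S$, of size at most $c_0$, that peaks at $i$ with height $s_i^{(i)}\ge\epsilon_n>0$. Replace the action at $x$ by the $n$ actions $a(s^{(i)},s_i^{(i)})$. The problem is again consistent. Its operator has $Mu^*\le u^*$, and therefore

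$$w_n'(x)\le(Mu^*)(x)\le u^*(x)-\alpha\epsilon_n.$$

By scaling, it now suffices to find, for infinitely many $n$ and every $i\le n$, a sequence of size $O(n)$ that peaks at $i$ with height at least $(\theta')^n/n^2$. All implied constants are independent of $i$ and $n$. There are three cases.

*Case 1: $\rho>\theta''$.* Here $\theta'=\theta''$. Take a mode $\mu$ of modulus $\rho$, and for all integers $m$ put

$$a_m=2\operatorname{Re}\mu^m-(\theta')^m.$$

Then $a_0=1$, while $a_m\to0$ as $m\to\infty$ and $a_m\to-\infty$ as $m\to-\infty$. So $a_m$ has a maximum $a_{m_0}\ge1$. The sequence $s_k=(\theta')^ia_{k-i+m_0}$ has bounded size and peaks at $i$ with height at least $(\theta')^n$.

In the other two cases $\rho$ is itself a mode. Put

$$B_m=\sum_{|\mu|=\rho}\big(1-\operatorname{Re}(\mu/\rho)^m\big)\ge0,$$

the sum being over distinct modes. The sequence $k\mapsto\rho^kB_{k-i}$ lies in $\mathcal S$ and has bounded size.

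*Case 2: $\rho=\theta''$ and $d$ does not exist.* Here $\theta'=\rho$, and some mode equals $\rho e^{2\pi\sqrt{-1}\,\omega}$ with $\omega$ irrational. If $n+1$ is the denominator of a continued fraction convergent of $\omega$, then $m\omega$ is at distance at least $1/(2n+2)$ from the integers for $1\le m\le n$. For these infinitely many $n$,

$$b_n=\min_{1\le m\le n}B_m\ge2/(n+1)^2.$$

The sequence $s_k=\rho^k(b_n-B_{k-i})$ has bounded size. It is nonpositive for $k\le n$, $k\ne i$, and it equals $b_n\rho^i$ at $i$. This height is at least $\rho^n/n^2$ when $n\ge3$.

*Case 3: $\rho=\theta''$ and $d$ exists.* There is a mode $\mu$ with $|\mu|=\theta'$ and $\mu^d>0$, which is multiple if $|\mu|=\rho$. Put

$$a_m=(m+1)\operatorname{Re}\mu^m\quad\text{if }|\mu|=\rho,\qquad a_m=2\rho^m-\operatorname{Re}\mu^m\quad\text{if }|\mu|<\rho.$$

Along the multiples of $d$, where $\mu^m=|\mu|^m$, this has a maximum $a_{m_0}\ge a_0=1$, as in Case 1. The sequence $\tilde s_k=|\mu|^ia_{k-i+m_0}$ lies in $\mathcal S$, has size $O(n)$, and is $O(n\rho^k)$ for $k\le n$.

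Now $B_m$ has period $d$ and vanishes exactly at the multiples of $d$. So for a suitable constant $C$, the sequence

$$s_k=\tilde s_k-Cn\rho^kB_{k-i}$$

is nonpositive when $k\le n$ and $d\nmid k-i$, and equals $\tilde s_k$ when $d\mid k-i$. It has size $O(n)$ and peaks at $i$ with height at least $(\theta')^n$.

(iv) *Monotonicity alone gives no gain.* With $x$ and $p$ as in (iii), put $\kappa=\alpha\min_yp(y)$ and $\epsilon=\operatorname{sp}e_n$. Define

$$M_\pm f=g_r+\alpha Pf\pm\kappa\max\{0,\ \epsilon-\operatorname{sp}(f-u^*)\}\,1_x,$$

where $1_x$ is the indicator of $x$. Raising one value of $f$ changes the span by no more than the amount of the raise, so both maps are regular. They send $v_k$ to $v_{k+1}$ for $k\le n$, because $\operatorname{sp}e_k\ge\epsilon$.

The fixed point $u$ of $M_\pm$ satisfies

$$u-u^*=\pm b\,(I-\alpha P)^{-1}1_x,\qquad b=\kappa\max\{0,\ \epsilon-\operatorname{sp}(u-u^*)\}.$$

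The function $(I-\alpha P)^{-1}1_x$ lies between $0$ and $t$ and is at least $1$ at $x$. Hence $b\ge\kappa(\epsilon-tb)$, and $\pm(u-u^*)(x)\ge b\ge\kappa\epsilon/(1+\kappa t)$. This completes the proof.

The weights in (i) and (ii) need not be known in advance. Optimizing the sum over states of the upper bound in Theorem 1 is a linear program. The same is true of the lower bound, once the index of the positive weight is chosen. The resulting bounds have all the properties proved in (i) and (ii).

As an example, take two states and one action, which changes the state with probability $\pi\in(0,1)$, $\pi\ne\frac12$. The only mode is $\mu=\alpha(1-2\pi)$. If $\pi>\frac12$, the polynomials $z-\mu$ and $z^2-\mu^2$ show that the best bounds meet at stage 3. If $\pi<\frac12$, the lower bound is exact at stage 2. By (4), however, the error of the upper bound then remains of the order of $\operatorname{sp}e_n$. So (i) has no counterpart for $w_n''$.

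**Corollary 2.** *Suppose the iteration settles at stage $k_0$ and $P=Q+cb$, where $Q$ is a nonnegative nilpotent matrix, $c$ a nonnegative column and $b$ a nonnegative row. Then $w_n'=w_n''=u^*$ for $n\ge k_0+N$.*

*Proof.* The characteristic polynomial of $\alpha P$ is

$$q(z)=z^N\big(1-\alpha b(zI-\alpha Q)^{-1}c\big)=z^N-\sum_{j=1}^N\alpha^j(bQ^{j-1}c)\,z^{N-j}.$$

It has the form (3) and vanishes at $\alpha$. Since $q(\alpha P)=0$, the weights given by $q$ make the lower bound exact.

By the Lemma, $h=q/(z-\alpha)$ has nonnegative coefficients. Thus $h(\alpha)>0$, and $1$ is a simple eigenvalue of $P$. Since $(P-I)h(\alpha P)=0$, the function $h(\alpha P)e_k$ is constant. So the weights given by $h$ make the upper bound exact.

This is the structure of a replacement problem in which equipment that is kept always moves to an older state, the oldest is always replaced, and every replacement has the same row $b$. The automobile problem of Howard [7], which MacQueen used, has this form under any policy that trades at the oldest age and always buys a car of the same age.

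**5. The difficulty of the lower bound.** Consider a game on a finite set $V$ of nodes. Each node $x$ has two successors $y_x,z_x$, a rational reward $g(x)\in[0,1]$, and an operation $\operatorname{op}_x$, which is the maximum, the minimum or the average. For rational $\alpha$, the value of the game is the solution of

$$U(x)=g(x)+\alpha^2\operatorname{op}_x\big(U(y_x),U(z_x)\big).$$

Simple stochastic games reduce to these in polynomial time by the stopping construction of Condon [3], with $1-\alpha$ exponentially small.

**Theorem 4.** *From such a game one can compute, in polynomial time, a set $S\supset V$ and the iterates $v_1,\dots,v_{n+1}$ of a decision problem on $S$, such that $w_n'=U$ on $V$.*

*Proof.* Give each node $x$ two copies $x',x''$, and let $W$ consist of the nodes and their copies. For functions on $W$ define the regular map

$$(\Gamma f)(x)=g(x)+\alpha\operatorname{op}_x(f(x'),f(x'')),\qquad(\Gamma f)(x')=\alpha f(y_x),\qquad(\Gamma f)(x'')=\alpha f(z_x).$$

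Its fixed point is nonnegative and extends $U$; we call it $U$ also.

*The iterates.* Let $b_1$ equal $2$ on the copies $x'$ of the maximum nodes and $0$ elsewhere. Let $b_2$ be defined likewise with $x''$. Let $A$ range over the pairs $\{x',x''\}$ for minimum nodes $x$, and over all single points of $W$ outside those pairs. The *tests* are the functions $b_1$, $b_2$, $b_1-1_A$ and $b_2-1_A$. Each has values in $[-1,2]$ and agrees on the two copies of every minimum node.

List all the tests $b_1-1_A$ and $b_2-1_A$, then $b_1$, and insert $b_2$ after every entry. Schedule the resulting list at the odd stages $1,3,\dots,n$. Thus $b_1$ comes at stage $n-2$ and $b_2$ at stage $n$.

Let $S$ consist of $W$, a state $o$, and states $(f,j)$ for each test $f$ and $1\le j\le n$. Put $C=5t$ and $D=C+3$. If $f$ is scheduled at stage $k$, let

$$v_k=C+f,\qquad v_{k+1}=\alpha C+\Gamma f\qquad\text{on }W.$$

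Let $v_k(o)=0$ for all $k$. Let $v_k(f,j)=\alpha^{-j}D$ if $f$ is scheduled at stage $k+j$, and $v_k(f,j)=0$ otherwise. All of this is computable in polynomial time.

*A consistent problem with return $U$.* Let $(f,j)$ lead to $(f,j+1)$ for $j<n$, and let $(f,n)$ and $o$ lead to $o$, all with reward zero. On $W$ use the actions indicated by $\Gamma$, except that a minimum node has only the action leading to a copy where $U$ is smallest. Give each point $x$ of $W$ also, for every test $f$, an extra action leading to $(f,1)$ with reward $C+f(x)-D\le-1$.

Against $v_k$, this extra action is worth $C+f(x)$ if $f$ is scheduled at stage $k+1$, and at most $-1$ otherwise. At an odd stage the ordinary actions therefore prevail. They produce $\alpha C+\Gamma f\ge0$, since the test agrees on the two copies of each minimum node. At an even stage the ordinary actions are worth at most

$$1+\alpha(\alpha C+3)\le\alpha C+4=C-1,$$

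so the extra action of the next test is maximizing. Thus the problem is consistent. Its optimal return is $0$ off $W$ and $U$ on $W$, because $U\ge0$. Hence $w_n'\le U$ on $W$.

*Every consistent problem has return at least $U$.* Take $(b,i)=(b_1,n-2)$ or $(b_2,n)$, and let $k$ be a stage at which $b-1_A$ is scheduled. Off $W$, the function $v_n$ vanishes, and $v_{n-2}$ vanishes except at $(b_2,2)$, where $v_k$ has the same value. Therefore $v_k-v_i\ge-1_A$ on all of $S$.

In any consistent problem, let $p$ be the row of a maximizing action for $v_i$ at a point $x$ of $W$. Then $v_{k+1}(x)\ge v_{i+1}(x)+\alpha p(v_k-v_i)$, and so

$$\alpha\,p(A)\ge(\Gamma b)(x)-(\Gamma(b-1_A))(x).$$

Suitable choices of $A$ now give the following.

- At a copy, $p$ is concentrated on its successor.
- At an average node, $p(x')=p(x'')=\frac12$.
- At a minimum node, $p$ is concentrated on $\{x',x''\}$.
- At a maximum node, $p(x')=1$ for $b=b_1$, and $p(x'')=1$ for $b=b_2$.

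In each case the reward $v_{i+1}(x)-\alpha pv_i$ of the action is $g(x)$ at a node and $0$ at a copy. The optimal return $u$ of the problem therefore satisfies $u\ge\Gamma u$ on $W$. Hence $u\ge U$ there, and the proof is complete.
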